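# Between the Trees: Resolution and small-radius covering numbers of the Tree distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for message-passing graph neural networks can be sharpened by covering the set of graphs with Tree-distance balls instead of counting Weisfeiler–Leman classes. We ask at which radius this starts to help. The smallest positive Tree distance between $n$-order graphs turns out to be $2^{-\Theta(n)}$, already at maximum degree three. For graphs of maximum degree $q$ distinguished within $L$ iterations, it is $\min\{q,2n/L\}^{-\Theta(L)}$. Almost all graphs behave differently: around them, balls of constant radius coincide with those of the unrelaxed cut distance. Consequently, covering saves a non-vanishing fraction of the classes exactly from radius $2$ on, and at radius $2k$ it saves a factor of $n^{6k}$, up to a logarithm.

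## 1 Introduction

Message-passing graph neural networks (MPNNs) are closely tied to the $1$-dimensional Weisfeiler–Leman algorithm (1-WL). For example, their VC dimension on $n$-order graphs, at unrestricted width and depth, is the number $m_n$ of 1-WL classes [15]. Vasileiou, Finkelshtein, Geerts, Levie, and Morris [23] replace this count by the covering number $\mathcal N(\mathcal G_n,\delta^{\mathcal T},\varepsilon)$ under the *Tree distance* $\delta^{\mathcal T}$, which measures how far two graphs are from being fractionally isomorphic.

The gain depends on how closely distinct classes are packed, and two points in their Section 6.1.1 leave this open. First, their bound is stated for radii above half the smallest positive Tree distance, which they do not estimate. Secondly, at radius $4k$ they bound the covering number by $m_n/(k+1)$. For a saving that grows with $n$ at constant radius, they construct a special class of forests, where radius $4$ saves a factor of $n/2$. This suggests a question: *how close can two graphs be if the 1-WL tells them apart, in the worst case and typically?*

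**Present work.** We answer both versions. Concretely,

1. we determine the smallest positive Tree distance as a function of order, degree, and number of iterations, up to a constant factor in the exponent (Theorem 1). It is exponentially small in general, but at least inverse polynomial on forests (Proposition 3).
2. We show that, around almost every graph, relaxing permutations to doubly-stochastic matrices does not enlarge balls of constant radius (Theorem 4).
3. We determine the covering number at every constant radius up to a factor of $\log n$ (Theorem 6). At radius $4k$, it is $m_n/n^{12k+o(1)}$.

*Overall, the first 1-WL classes merge at an exponentially small radius, while almost all of them stay isolated until radius two.*

### 1.1 Related work

**Graph distances and generalization.** Fractional isomorphism coincides with 1-WL equivalence [18, 21]. Grohe [9] proposed the resulting distance, and Böker [4] and Böker et al. [5] related it to tree densities and MPNNs through $\varepsilon$–$\delta$ statements. Sverdlov et al. [20] prove bi-Lipschitz bounds at bounded order via piecewise linearity. For the smallest positive distance, we know of no earlier estimate beyond the generic bit-size bound $2^{-O(n^2\log n)}$ for linear programs. The coverings in [14, 19] use normalized distances and do not address constant unnormalized radii.

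**Color refinement and linear programs.** Our lower bound uses Hopcroft's idea of ignoring the largest part of a split class [11]. Our first gadget is that of Cai, Fürer, and Immerman [6], wired as a one-way switch in the manner of [3, 8]. Doubling a fractional error along a chain of implications is known from Horn satisfiability [10]; see [7] for related phenomena in Sherali–Adams proofs. Doubling does not give the right dependence on $q$ and $L$, for which we introduce a second gadget.

**Rigidity of random graphs.** The 1-WL identifies almost all graphs [2], and random graphs are robustly asymmetric [16]. Stability of the doubly-stochastic relaxation is known under spectral conditions [1] and for correlated Gaussian matrices [22]. Theorem 4 instead concerns simple graphs and holds simultaneously for all choices of the second graph. Its use of degree residues follows Karp [12]. The induction behind Lemma 5 is in the style of Poljak and Turzík [17].

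## 2 Background

**Norms and distances.** Let $\mathcal G_n$ be the set of simple graphs on $[n]$, without vertex features. The adjacency matrices of $G,H\in\mathcal G_n$ are always denoted by $A,B$. The *cut norm* is $\|M\|_\square=\max_{U,U'}|\mathbf 1_U^\top M\mathbf 1_{U'}|$. Allowing vectors in $[0,1]^n$ does not change this maximum, so multiplication by a doubly-stochastic matrix does not increase the norm. As in [23], we set
$$\delta^{\mathcal T}(G,H)=\min_S\|AS-SB\|_\square,\qquad \delta_\square(G,H)=\min_P\|AP-PB\|_\square,$$
where $S$ ranges over doubly-stochastic matrices and $P$ over permutation matrices. Neither distance is normalized. The covering number $\mathcal N(\mathcal G_n,\delta^{\mathcal T},\varepsilon)$ is the least number of closed $\varepsilon$-balls, centered in $\mathcal G_n$, that cover $\mathcal G_n$.

**The 1-WL.** We run the algorithm on $G\,\dot\cup\,H$. The partition $\mathcal P_0$ has one class. Two vertices share a class of $\mathcal P_{t+1}$ if they share one of $\mathcal P_t$ and have equally many neighbors in every class of $\mathcal P_t$. The graphs are *distinguished after $L$ iterations* if some class of $\mathcal P_L$ has different sizes in $G$ and $H$. Until this happens there are at most $n$ classes, so it happens within $n$ iterations or never. By [18, 21], it never happens if and only if $\delta^{\mathcal T}(G,H)=0$.

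**Laplacians.** Weights $x_{uv}\ge0$ on unordered pairs define a *Laplacian* $(\Lambda f)_u=\sum_v x_{uv}(f_u-f_v)$ and a positive semidefinite form
$$Q(h,f)=h^\top\Lambda f=\sum_{\{u,v\}}x_{uv}(h_u-h_v)(f_u-f_v).$$
We write $Q(f)=Q(f,f)$. If $M$ is symmetric and $\eta=\|M\Lambda-\Lambda M\|_\square$, then splitting $h$ and $f$ into positive and negative parts gives
$$|Q(h,Mf)-Q(Mh,f)|\le4\eta\,\|h\|_\infty\|f\|_\infty.\tag{1}$$

## 3 The resolution of the Tree distance

Let $\rho(n,q,L)$ be the least Tree distance between two $n$-order graphs of maximum degree at most $q$ that are distinguished after $L$ iterations. Let $\rho_n=\rho(n,n,n)$ be the smallest positive Tree distance on $\mathcal G_n$.

**Theorem 1.** *Let $q\ge3$, $1\le L\le n$, and $\mu=\min\{q,2n/L\}$. Then $\rho(n,q,L)\ge\mu^{-24L}$. If $L\ge72$, then also $\rho(n,q,L)\le\mu^{-L/120}$.*

For the lower bound, we track the mass that $S$ places on differently colored pairs. One iteration multiplies this mass by at most a polynomial in the number of vertices split off their classes, and these numbers cannot all be large. For the upper bound, we construct graphs in which such growth occurs.

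**Corollary 2.** *For $n\ge21$, we have $2^{-24n}\le\rho_n\le2^{3-n/12}$, and graphs of maximum degree three witness the upper bound.*

The covering number equals $m_n$ exactly when $\varepsilon<\rho_n$, so this locates the threshold appearing in [23]. Entry-wise $p$-norms differ from the cut norm by a factor of at most $n^2$, so the order $2^{-\Theta(n)}$ holds for them too. Hence, deciding fractional isomorphism from the optimal value of the relaxation takes $\Theta(n)$ bits of accuracy. For instance, our construction gives distinguishable graphs on $657$ vertices at distance at most $2^{-53}$.

Theorem 1 also bears on MPNNs. Sufficiently wide $L$-layer MPNNs realize every binary labeling of the classes after $L$ iterations [15]. Thus, on graphs of maximum degree at most $q$, the largest Tree-distance Lipschitz constant of a $[0,1]$-valued $L$-layer MPNN is exactly $1/\rho(n,q,L)$.

The next result shows that cycles are necessary for exponentially small distances. It applies to both special graph classes studied in [23].

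**Proposition 3.** *Non-isomorphic $n$-order forests have Tree distance at least $n^{-6}/30$.*

## 4 Covering numbers at constant radius

We now turn to typical graphs, for which the relaxation is locally exact.

**Theorem 4.** *Fix $\varepsilon\ge0$ and $c\ge2$. For all but an $O(n^{-c})$ fraction of the graphs $G\in\mathcal G_n$, every $H\in\mathcal G_n$ satisfies*
$$\delta^{\mathcal T}(G,H)\le\varepsilon\iff\delta_\square(G,H)\le\varepsilon.$$

The size of a ball therefore depends on how many vertices an edit of small cut norm can touch. Let $\kappa(r)$ be the largest number of nonzero rows of a symmetric $\{0,\pm1\}$-matrix with zero diagonal and cut norm at most $r$.

**Lemma 5.** *A $\{0,\pm1\}$-matrix $K$ has at most $6\|K\|_\square$ nonzero rows and columns in total. Moreover, $\kappa(0)=\kappa(1)=0$, $\kappa(r)\le3r$, and $\kappa(2k)=6k$.*

**Theorem 6.** *Fix $\varepsilon\ge0$ and let $\kappa=\kappa(\lfloor\varepsilon\rfloor)$. If $\varepsilon<2$, then $\mathcal N(\mathcal G_n,\delta^{\mathcal T},\varepsilon)=(1-o(1))m_n$. If $\varepsilon\ge2$, then*
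$$\Omega\!\left(\frac{m_n}{n^{\kappa}}\right)\le\mathcal N(\mathcal G_n,\delta^{\mathcal T},\varepsilon)\le O\!\left(\frac{m_n\log n}{n^{\kappa}}\right).$$

In particular, for fixed $k$, the term $m_n/(k+1)$ in the generalization bound of [23] can be replaced by $O(m_nn^{-12k}\log n)$, with all other terms unchanged. No cover of that radius does better by more than the logarithm. Also, a saving that grows with $n$ needs no special graph class, since $\mathcal G_n$ itself has one.

## 5 Limitations and future work

We did not optimize the constants in Theorem 1, and we do not know the true order of the smallest distance between forests. Theorem 6 leaves a logarithmic gap, and at odd radii we only know $6k\le\kappa(2k+1)\le6k+3$. Finally, since $m_n=2^{\Theta(n^2)}$, our lower bound shows that coverings of constant radius cannot give practical sample sizes on all of $\mathcal G_n$. It remains open how far Theorem 4 extends to radii growing with $n$.

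## 6 Conclusion

We determined the scale at which the Tree distance begins to merge 1-WL classes, both in the worst case and for almost all graphs. *Overall, its resolution is exponentially fine, and its benefit at constant radius is polynomial in the order of the graphs.*

## Bibliography

[1] Y. Aflalo, A. Bronstein, R. Kimmel. Graph matching: relax or not? arXiv:1401.7623.

[2] L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.

[3] C. Berkholz, P. Bonsma, M. Grohe. Tight lower and upper bounds for the complexity of canonical colour refinement. *Theory Comput. Syst.*, 2017.

[4] J. Böker. Graph similarity and homomorphism densities. *ICALP*, 2021.

[5] J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.

[6] J. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

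[7] N. Fleming, M. Göös, S. Grosser, R. Robere. On semi-algebraic proofs and algorithms. *ITCS*, 2022.

[8] M. Grohe. Equivalence in finite-variable logics is complete for polynomial time. *Combinatorica*, 1999.

[9] M. Grohe. word2vec, node2vec, graph2vec, X2vec. *PODS*, 2020.

[10] V. Guruswami, Y. Zhou. Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set. *Theory Comput.*, 2012.

[11] J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. 1971.

[12] R. Karp. Probabilistic analysis of a canonical numbering algorithm for graphs. *Proc. Sympos. Pure Math.* 34, 1979.

[13] A. Lempel, S. Even, I. Cederbaum. An algorithm for planarity testing of graphs. 1967.

[14] R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.

[15] C. Morris, F. Geerts, J. Tönshoff, M. Grohe. WL meet VC. *ICML*, 2023.

[16] R. O'Donnell, J. Wright, C. Wu, Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.

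[17] S. Poljak, D. Turzík. A polynomial time heuristic for certain subgraph optimization problems with guaranteed worst case bound. *Discrete Math.*, 1986.

[18] M. Ramana, E. Scheinerman, D. Ullman. Fractional isomorphism of graphs. *Discrete Math.*, 1994.

[19] L. Rauchwerger, S. Jegelka, R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. arXiv:2411.05464.

[20] Y. Sverdlov, Y. Davidson, N. Dym, T. Amir. FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118.

[21] G. Tinhofer. A note on compact graphs. *Discrete Appl. Math.*, 1991.

[22] S. Varma, I. Waldspurger, L. Massoulié. Graph alignment via Birkhoff relaxation. arXiv:2503.05323.

[23] A. Vasileiou, B. Finkelshtein, F. Geerts, R. Levie, C. Morris. Covered Forest: Fine-grained generalization analysis of graph neural networks. arXiv:2412.07106.

[24] R. Vershynin. *High-Dimensional Probability*. 2018.

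[25] F. Harary, E. Palmer. *Graphical Enumeration*. 1973.

## A Missing proofs from Section 3

### A.1 The lower bound in Theorem 1

Let $G,H$ have maximum degree at most $q$ and be distinguished after $L$ iterations. Let $S$ attain $\delta=\delta^{\mathcal T}(G,H)$, and put $E=AS-SB$ and $M=A\oplus B$. On $G\,\dot\cup\,H$, give the pair $u\in V(G)$, $v\in V(H)$ the weight $S_{uv}$, and all other pairs weight zero. The commutator $\Lambda M-M\Lambda$ has the two nonzero blocks $E$ and $-E^\top$, so $\eta\le2\delta$.

Let $e_t$ be the total weight of the pairs separated by $\mathcal P_t$. Then $e_0=0$. Moreover, $e_L\ge1$, because $S$ is doubly stochastic and some class of $\mathcal P_L$ has different sizes in $G$ and $H$.

**Light classes.** For $t\ge1$, choose in each class of $\mathcal P_{t-1}$ one largest class of $\mathcal P_t$ and call it *heavy*. All other classes of $\mathcal P_t$ are *light*, as is the single class of $\mathcal P_0$. Let $s_t$ be the total size of the light classes of $\mathcal P_t$, and let $b_t=\max\{1,\min\{q,s_t\}\}$. Every vertex has at most $b_t$ neighbors in these classes.

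Suppose that $u,v$ are first separated by $\mathcal P_{t+1}$. Then their numbers of neighbors differ in some *light* class of $\mathcal P_t$. This is clear for $t=0$. For $t\ge1$, their numbers agree on all classes of $\mathcal P_{t-1}$, so agreement on the light classes would imply agreement on the heavy ones.

**One iteration.** Let $f=\sum_C\sigma_C\mathbf 1_C$, where $C$ ranges over the light classes of $\mathcal P_t$ and the $\sigma_C$ are independent uniform signs. Put $g=Mf$. By the previous paragraph, $\mathbb E(g_u-g_v)^2\ge1$ for every pair first separated by $\mathcal P_{t+1}$.

The vector $g$ is constant on the classes of $\mathcal P_{t+1}$. Obtain $h$ from $g$ by subtracting, on each class of $\mathcal P_t$, the value of $g$ on its heavy subclass. Then $h$ is supported on the light classes of $\mathcal P_{t+1}$, so
$$\|g\|_\infty\le b_t,\qquad\|h\|_\infty\le2b_t,\qquad\|Mh\|_\infty\le2b_tb_{t+1}.$$
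Within a class of $\mathcal P_t$, we have $h_u-h_v=g_u-g_v$ and $f_u=f_v$. Summing over these pairs and using (1), we get
$$\begin{aligned}
\sum_{\text{same class of }\mathcal P_t}x_{uv}(g_u-g_v)^2
&\le Q(h,Mf)+8b_t^2e_t\\
&\le Q(Mh,f)+8b_t\eta+8b_t^2e_t\\
&\le 8b_tb_{t+1}e_t+8b_t\eta+8b_t^2e_t.
\end{aligned}$$
The expectation of the left-hand side is at least $e_{t+1}-e_t$. Thus $e_1+\eta\le9b_0\eta$ and $e_{t+1}+\eta\le17b_t^2b_{t+1}(e_t+\eta)$, which gives
$$1\le e_L\le18^L\,\delta\,b_0\prod_{t=1}^Lb_t^3.\tag{2}$$

**Amortization.** For $t\ge1$, a light class has at most half the size of the class it split from. Hence the light classes with sizes in $[2^i,2^{i+1})$, over all iterations $t\ge1$, are pairwise disjoint. It follows that
$$\sum_{t\ge1}\sqrt{s_t}\le\sum_{C\text{ light}}\sqrt{|C|}\le2n\sum_{i\ge0}2^{-i/2}\le7n.$$
So $\sum_{t=1}^L\sqrt{b_t}\le8n$. By the AM–GM inequality and $\mu\ge2$,
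$$\prod_{t=1}^Lb_t\le\min\{q,(8n/L)^2\}^L\le(4\mu)^{2L}\le\mu^{6L}.$$
Also $b_0\le L\mu\le\mu^L$ and $18^L\le\mu^{5L}$. Now (2) gives $1\le\mu^{24L}\delta$. ∎

### A.2 The upper bound in Theorem 1, and Corollary 2

We build graphs from *layers*. Edges join consecutive layers, whereas weights are placed on pairs within a layer.

A map $\pi$ from one layer to an adjacent one is a *lumping* if, for all $u$ and $z\ne\pi(u)$, the total weight from $u$ to $\pi^{-1}(z)$ equals $x_{\pi(u)z}$. Its $0$-$1$ matrix $\Pi$ then satisfies $\Lambda\Pi=\Pi\Lambda$. Consequently, the adjacency matrix $\Pi+\Pi^\top$ of the edges $\{u,\pi(u)\}$ commutes with $\Lambda$.

Both gadgets below start with an input pair $\{+,-\}$ of weight $x$ and end with an output pair $\{+,-\}$. All their edges come from lumpings.

**The doubler.** Four layers follow the input.

1. A copy of $\{+,-\}$ of weight $x$, mapped identically to the input.
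2. The set $\{1,2\}\times\{+,-\}$, with weight $x$ between $(i,+)$ and $(i,-)$. It is mapped to layer 1 by $(i,s)\mapsto s$.
3. The set $\{+,-\}^2$, with weight $x$ between elements differing in one coordinate. It is mapped to layer 2 by both maps $y\mapsto(i,y_i)$, $i=1,2$.
4. The output, of weight $2x$. Layer 3 is mapped to it by $y\mapsto y_1y_2$.

Each map is a lumping. The doubler adds $12$ vertices, and the total weight at any of its vertices is at most the output weight.

**The $k$-amplifier.** For $k\ge1$, three layers follow the input: a set $Z$, the set $Y=\{1,2,3,4\}$, and the output. The layer $Z$ consists of cells $Z_y^s$ with the following sizes.

| | $y=1$ | $y=2$ | $y=3$ | $y=4$ |
|---|---|---|---|---|
| $s=+$ | $4k+3$ | $4k+2$ | $2k+2$ | $2k+1$ |
| $s=-$ | $2k+1$ | $2k+2$ | $4k+2$ | $4k+3$ |

We map $Z_y^s$ to the input vertex $s$ and to $y\in Y$. We map $1,4\in Y$ to the output vertex $+$, and $2,3$ to $-$.

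In $Y$, the pair $\{y,y+1\}$ has weight $w_y$, where $w_1=w_3=(2k+2)x$ and $w_2=(2k+1)x/k$. The output has weight $(2k+2)x$, so the map to the output is a lumping.

In $Z$, we prescribe total weights between cells and spread them uniformly over the pairs. For $y=1,2,3$, we place

- weight $|Z_{y+1}^+|\,w_y$ between $Z_y^+$ and $Z_{y+1}^+$,
- weight $|Z_y^-|\,w_y$ between $Z_y^-$ and $Z_{y+1}^-$,
- weight $(|Z_y^+|-|Z_{y+1}^+|)\,w_y$ between $Z_y^+$ and $Z_{y+1}^-$.

We also place weight $(2k+1)x$ between $Z_1^+$ and $Z_1^-$, and between $Z_4^+$ and $Z_4^-$.

Since $|Z_y^+|-|Z_{y+1}^+|=|Z_{y+1}^-|-|Z_y^-|$, each vertex over $y$ sends weight $w_y$ to the vertices over $y+1$, and conversely. Thus $Z\to Y$ is a lumping.

The three weights of the third kind are $(2k+2)x$, $(4k+2)x$, and $(2k+2)x$. Comparing with the table, each cell sends exactly $x$ times its size to cells of the opposite sign. Thus the map to the input is a lumping as well.

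The amplifier adds $24k+22$ vertices. The total weight at any of its vertices is at most $w_1+w_2+x\le(2k+6)x$, which is at most twice the output weight.

**The graphs.** Concatenate gadgets by identifying each output with the next input, ending with a doubler. Call the layers $V_0=\{a^+,a^-\},\dots,V_T=\{b^+,b^-\}$. Choose the weight $x_0$ of $V_0$ so that $V_T$ has weight $1$. All earlier outputs have weight at most $1/2$, so the total weight at every vertex is at most $1$.

Add a vertex $o$ adjacent to $a^+$ and $a^-$. Attach a pendant path with one new vertex to $o$, and one with two new vertices to $a^+$. Finally, attach a pendant path with three new vertices to $b^+$ to obtain $G$, or to $b^-$ to obtain $H$. Pad both graphs with isolated vertices. None of the added vertices carries weight.

Apart from padding, there are $9$ vertices in addition to those added by gadgets. The maximum degree is $3$ if only doublers are used, and $12k+10$ if $k$-amplifiers are also used.

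**The graphs are close.** The matrix $S=I-\Lambda$ is doubly stochastic. It commutes with the adjacency matrix of all edges except the two attaching the paths at $a^+$ and $b^\pm$. Since $S$ swaps $b^+$ and $b^-$ and fixes the pendant vertices, the edge at $b^\pm$ contributes nothing to $AS-SB$. The edge at $a^+$ contributes two entries $x_0$ and two entries $-x_0$. Hence
$$\delta^{\mathcal T}(G,H)\le2x_0.$$

**The graphs are distinguished after $T+3$ iterations.** Call a vertex set of $G\,\dot\cup\,H$ *$t$-definable* if it is a union of classes of $\mathcal P_t$. Names of vertices and layers refer to both copies.

Let $R_1$ be the set of leaves, and let $R_{i+1}$ consist of the degree-two neighbors of $R_i$, for $i=1,2$. Then $R_i$ is $i$-definable, and the three sets make up the pendant paths. The neighbors of $R_1$, $R_2$, and $R_3$ of degree at least three are $o$, $a^+$, and the attachment point of the longest path, respectively. These are $2$-, $3$-, and $4$-definable. Since $V_i$ consists of the non-pendant vertices at distance $i+1$ from $o$, it is $(i+3)$-definable.

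In each layer, mark the vertices of sign $+$. In $\{+,-\}^2$ this means $y_1y_2=+$, and in $Y$ it means $y\in\{1,4\}$. Whether a vertex of $V_{i+1}$ is marked is determined by its number of marked neighbors in $V_i$; in $\{+,-\}^2$ and $Y$, the parity decides. By induction, the marked part of $V_i$ is $(i+3)$-definable.

Thus $b^+$ is $(T+3)$-definable. It is the attachment point of the longest path in $G$ but not in $H$, so the graphs are distinguished.

**Parameters.** With $j\ge1$ doublers, we use $12j+9$ vertices and $4j+3$ iterations and obtain distance at most $2^{1-j}$. Taking $j=\lfloor(n-9)/12\rfloor$ proves the upper bound in Corollary 2. Its lower bound is the case $q=L=n$ of Section A.1.

For Theorem 1, let $L\ge72$. If $\mu<32$, take $j=\lfloor(L-9)/12\rfloor$ doublers. The distance is at most $2^{3-L/12}\le2^{-L/24}\le\mu^{-L/120}$.

If $\mu\ge32$, let $k=\lfloor\mu/32\rfloor$, and take $j=\lfloor L/4\rfloor$ amplifiers followed by a doubler. The degree is $12k+10\le q$, the order before padding is at most $21+46kj\le12kL\le n$, and $3j+7\le L$ iterations suffice. Since $2k+2\ge\max\{4,\mu/16\}\ge\mu^{1/3}$, the distance is at most $(2k+2)^{-j}\le\mu^{-L/15}$. ∎

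### A.3 Proof of Proposition 3

Let $G,H$ be forests, and define $S,\delta,M,\Lambda$, and $\eta\le2\delta$ as in Section A.1.

**Heights.** In rounds $0,1,\dots$, simultaneously delete all vertices of current degree at most one. The *height* $\theta(v)<n$ is the round in which $v$ is deleted. Each vertex has at most one neighbor of equal or greater height. If $f_t$ is the indicator of $\{\theta\ge t\}$, then $(Mf_t)_v\ge2$ exactly when $\theta(v)>t$.

Put $I_t=Q(f_{t+1},Mf_t)-Q(Mf_{t+1},f_t)$. As the $f_t$ are indicators, $I_t\le\eta$. Pairs of equal height do not contribute to $I_t$. For a pair with $a=\theta(v)<b=\theta(u)$, let $D_t=(Mf_t)_u-(Mf_t)_v$. By telescoping, the coefficient of $x_{uv}$ in $I_0+\dots+I_T$ is
$$\begin{cases}0,&T<a,\\ D_a+D_{a+1}-D_{T+1},&a\le T<b,\\ D_a+D_{a+1}-D_b-D_{b+1},&T\ge b.\end{cases}$$
We have $D_t\ge1$ for $a\le t<b$, and $D_t\le1$ for $t\ge b$. Also $D_{T+1}\le D_{a+1}+1$ for $T\ge a$, since $(Mf_t)_u$ is non-increasing and $(Mf_t)_v\in\{0,1\}$ for $t\ge a$. So every coefficient is non-negative, and it is at least $1$ when $T=a$. Summing over $T<n$, the pairs of different heights have total weight at most $n^2\eta\le2n^2\delta$.

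**Types.** The *children* of a vertex are its neighbors of smaller height. Its *type* is the isomorphism type of the rooted tree of its descendants, which determines its height.

Let $S'$ be $S$ with all entries between different heights set to zero, and let $\gamma=3n^2\delta$. Suppose that $u\in V(G)$ and $w\in V(H)$ have equal height, and let $u'$ be a child of $u$. The entry $(u',w)$ of $AS-SB$ shows that
$$\Bigl|S_{uw}-\sum_{w'\text{ child of }w}S'_{u'w'}\Bigr|\le\delta+2n^2\delta\le\gamma.$$
The symmetric estimate holds for each child of $w$.

Call $(u,w)$ *bad* if the heights agree and the types differ. Then $u$ and $w$ have different numbers of children of some type $\tau$. Sum the estimates over the children of type $\tau$ on each side and subtract. Pairs with both children of type $\tau$ cancel, leaving
$$S_{uw}\le\sum_{\text{bad pairs }(u',w')\text{ of children}}S_{u'w'}+(\deg u+\deg w)\gamma.$$
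Each pair has at most one parent pair, and $\sum_{u,w}(\deg u+\deg w)\le4n^2$. Unrolling the inequality, the bad pairs have total weight at most $4n^3\gamma$. Hence all pairs of different types have total weight $\beta\le14n^5\delta$.

**Rounding.** For each type $\tau$, both $\|S\mathbf 1_\tau-\mathbf 1_\tau\|_1$ and $\|S^\top\mathbf 1_\tau-\mathbf 1_\tau\|_1$ are at most $\beta$, with indicators taken in the appropriate graph. Therefore
$$|\mathbf 1_\sigma^\top A\mathbf 1_\tau-\mathbf 1_\sigma^\top B\mathbf 1_\tau|\le\delta+2n\beta\le29n^6\delta.$$
If $\delta<n^{-6}/30$, then $G$ and $H$ have equally many vertices of each type and equally many edges between any two types.

The vertex counts determine how many vertices of each type are not children. A forest consists of the rooted trees at these vertices, together with a matching between roots of equal height. The edge counts determine this matching up to isomorphism. Hence $G\simeq H$. ∎

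## B Missing proofs from Section 4

### B.1 Proof of Lemma 5

View $K$ as a signed bipartite graph $\Gamma$ on its $N$ nonzero rows and columns, with $K_{uv}$ the sign of the edge $uv$. Put $p(x)=\sum_{uv\in E(\Gamma)}K_{uv}x_ux_v$, and let $\omega$ be the maximum of $p$ on $\{0,1\}^N$ minus its minimum. Then $\omega\le2\|K\|_\square$, and $\omega$ is additive over components. It suffices to prove $3\omega\ge N$ for connected $\Gamma$ with $N\ge2$.

Let $g$ be the maximum of $p$ on $\{\pm1\}^N$, and call the vectors attaining it *maximizers*. By bipartiteness, the minimum is $-g$. With $\ell_u=\sum_vK_{uv}$, we have
$$4p\bigl((\mathbf 1+y)/2\bigr)=p(\mathbf 1)+\langle\ell,y\rangle+p(y).$$
Since $p(-y)=p(y)$, every maximizer $y$ satisfies
$$4\omega\ge2g+|\langle\ell,y\rangle|.\tag{3}$$

*Claim. Every connected signed bipartite graph has $g\ge\frac23(N-1)$. In the case of equality, (i) the maximizers span $\mathbb R^N$, and (ii) if $N>1$, then for every vertex $z$ there is $u\ne z$ with $\ell_u\ne0$.*

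The claim and (3) give $3\omega>N-1$, and hence $3\omega\ge N$ by integrality. We prove the claim by induction. The cases $N\le2$ are immediate.

Suppose that $\Gamma$ has a cut vertex $v$, so that it is the union of two smaller connected graphs sharing only $v$. Both $g$ and $N-1$ are additive over the two parts. This gives the inequality, and equality forces equality in both parts. The maximizers with $y_v=1$ then form a product of two sets that affinely span their respective hyperplanes, giving (i). For (ii), choose a part containing $z$, and apply (ii) to the other part and $v$.

Otherwise, $\Gamma$ is $2$-connected and $N\ge4$. For any vertex $z$, an $st$-numbering [13] orders the vertices so that $z$ is last and all initial and final segments are connected. The first three vertices induce a path $a,v,b$. Let $\Gamma'$ be the rest, with maximum $g'$.

Give the path the signs $y^0=(K_{av},1,K_{bv})$. For a maximizer $y'$ of $\Gamma'$, we have $p(\pm y^0,y')=2+g'\pm\lambda(y')$, where $\lambda$ is a linear form. Thus $g\ge g'+2\ge\frac23(N-1)$.

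If equality holds, it also holds for $\Gamma'$, and $\lambda$ vanishes on the maximizers of $\Gamma'$. By (i), $\lambda=0$. By bipartiteness, this means that $v$ has no neighbor in $\Gamma'$ and that $K_{av}K_{aw}+K_{bv}K_{bw}=0$ for all $w\in\Gamma'$. Hence $K_{av}\ell_a+K_{bv}\ell_b=2$, proving (ii).

By $2$-connectivity, $a$ has a neighbor in $\Gamma'$. By (i), some maximizer $y'$ therefore satisfies $\sum_{w\in\Gamma'}K_{av}K_{aw}y'_w\le-1$. Flipping $a$ in $(y^0,y')$ does not decrease $p$, and then flipping $v$ does not change it. So the span of the maximizers contains the unit vectors at $a$ and $v$. It also contains $(y^0,0)$ and all vectors supported on $\Gamma'$, proving (i) and the claim.

The bound $\kappa(r)\le3r$ follows. A nonzero symmetric matrix with zero diagonal has a principal $2\times2$ submatrix of sum $\pm2$, so $\kappa(0)=\kappa(1)=0$. Finally, the $3\times3$ circulant matrix with first row $(1,-1,0)$ has cut norm $1$. So the signed adjacency matrix of a hexagon with alternating signs has cut norm $2$, and $k$ disjoint such hexagons show $\kappa(2k)\ge6k$. ∎

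### B.2 Rigidity of typical graphs

Fix $c\ge2$ and an integer $b\ge10(c+2)$. For $G\in\mathcal G_n$, let $W=2A-J+I$, where $J$ is the all-ones matrix, and let $d=W\mathbf 1$. Let $f_i$ be the indicator of the vertices whose degree is $i$ modulo $b$. For a suitable absolute constant $C$, call $G$ *typical* if:

- **(a)** $\|W\|_{2\to2}\le C\sqrt n$ and $\|d\|_\infty\le n^{0.51}$;
- **(b)** for every set of $s\le c$ vertices, each adjacency pattern to this set is realized by at least $n/2^{s+1}$ other vertices;
- **(c)** for all $u\ne v$, there is an $i$ with $|(Wf_i)_u-(Wf_i)_v|\ge n^{0.4}$.

**Lemma 7.** *A uniformly random $G\in\mathcal G_n$ is typical with probability $1-O(n^{-c})$.*

*Proof.* The operator norm bound fails with probability at most $4e^{-n}$ [24, Corollary 4.4.8]. The rest of (a) and (b) follow from Hoeffding's inequality and a union bound.

For (c), fix $u\ne v$ and expose $G'=G-u-v$. Let $U_i$ be the set of vertices $w$ with $\deg_{G'}(w)+1\equiv i\pmod b$. With probability $1-e^{-\Omega(n)}$, every $U_i$ has size $\Omega(n)$. Indeed, after conditioning on the edges inside a fixed half of $G'$, the degrees in that half are independent and asymptotically uniform modulo $b$.

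Next, expose the set $R$ of vertices of $G'$ adjacent to exactly one of $u,v$. With probability $1-e^{-\Omega(n)}$, every $R\cap U_i$ has size $\Omega(n)$. The signs $W_{uw}$ for $w\in R$ are still independent and uniform, and
$$\Bigl|(Wf_i)_u-(Wf_i)_v-2\sum_{w\in R\cap U_i}W_{uw}\Bigr|\le1.$$
These $b$ sums are independent, and each has absolute value at most $n^{0.4}$ with probability $O(n^{-0.1})$. A union bound over $u,v$ gives failure probability $O(n^{2-b/10})=O(n^{-c})$. ∎

**Lemma 8.** *Let $G$ be typical, and let $X$ be a symmetric doubly-stochastic matrix with $\|AX-XA\|_\square=O(1)$. Then $X_{uu}\ge1-O(n^{-0.045})$ for every $u$.*

*Proof.* We use the Laplacian $\Lambda=I-X$, whose weights are the $X_{uv}$. Since $X$ commutes with $J$, inequality (1) holds for $M=W$ with $\eta=O(1)$.

As $f_i$ is a $0$-$1$-valued function of the integer vector $d$, and $Q(\cdot,\mathbf 1)=0$,
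$$Q(f_i)\le Q(d)=Q(d,W\mathbf 1)\le4\eta\|d\|_\infty=O(n^{0.51}).$$
By (a), $Q(W^2f_i)\le2\|W^2f_i\|_2^2=O(n^3)$. So (1) and the Cauchy–Schwarz inequality give
$$Q(Wf_i)\le Q(W^2f_i,f_i)+4\eta n=O(n^{1.755}).$$
Summing over $i$ and using (c), the total weight is $\sum_{\{u,v\}}X_{uv}=O(n^{0.955})$.

Now fix $u$ and put $z=W\mathbf 1_u$. For $v\ne u$, property (b) gives
$$(Wz)_u-(Wz)_v=\tfrac12\|W\mathbf 1_u-W\mathbf 1_v\|_2^2\ge n/2.$$
Since $\|z\|_\infty\le1$, another application of (1) yields
$$\tfrac n2(1-X_{uu})\le Q(Wz,\mathbf 1_u)\le Q(z)+4\eta=O(n^{0.955}).\qquad∎$$

### B.3 Proof of Theorem 4

We always have $\delta^{\mathcal T}\le\delta_\square$. For the other direction, by Lemma 7 we may assume that $G$ is typical and $n$ is large. Suppose that $E=AS-SB$ has cut norm at most $\varepsilon$, and put $r=\lfloor\varepsilon\rfloor$.

The matrix $X=SS^\top$ satisfies $AX-XA=ES^\top-SE^\top$, which has cut norm at most $2\varepsilon$. By Lemma 8,
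$$\max_vS_{uv}\ge\sum_vS_{uv}^2=X_{uu}\ge1-\xi$$
for every $u$, where $\xi=O(n^{-0.045})$ uniformly in $G,H,S$. These large entries lie in distinct columns and define a permutation matrix $P$. Every row and column of $S-P$ has $1$-norm at most $2\xi$. Hence the $\{0,\pm1\}$-matrix $D=AP-PB$ differs from $E$ by at most $4\xi$ in each entry.

Every submatrix of $D$ with at most $6r+2$ rows and columns in total therefore has cut norm at most $\varepsilon+o(1)<r+1$. By integrality, its cut norm is at most $r$.

Suppose that $D$ had more than $6r$ nonzero rows and columns. Selecting nonzero entries one at a time, along with their rows and columns, would give a submatrix with $6r+1$ or $6r+2$ rows and columns, all nonzero. This contradicts Lemma 5. So the support of $D$ lies in a single such small submatrix, and $\|D\|_\square\le r$. ∎

### B.4 Proof of Theorem 6

Put $r=\lfloor\varepsilon\rfloor$ and $c=\kappa+2$. The number of isomorphism types of $n$-order graphs is $g_n=(1+O(n^22^{-n}))\,2^{\binom n2}/n!$ [25, Chapter 9]. Being typical is invariant under isomorphism, and a type contains at most $n!$ graphs. So by Lemma 7, only $O(n^{-c}g_n)$ types are atypical. By Section B.3 with radius $0$, each typical type is a 1-WL class of its own. Hence $m_n=(1-o(1))g_n$.

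Let $\mathcal D$ be the set of symmetric $n\times n$ matrices over $\{0,\pm1\}$ with zero diagonal and cut norm at most $r$. Then $|\mathcal D|=O(n^\kappa)$, and $\mathcal D=\{0\}$ if $r\le1$.

**Lower bound.** By Section B.3, every typical graph in the $\varepsilon$-ball around $H$ is isomorphic to one with adjacency matrix $B+D$, where $D\in\mathcal D$. A cover thus needs at least $(1-o(1))m_n/|\mathcal D|$ balls. Since $m_n$ balls always suffice, this also settles the case $\varepsilon<2$.

**Upper bound.** Let $\varepsilon\ge2$, let $G$ be typical, and fix a $\kappa\times\kappa$ matrix attaining $\kappa(r)$. Using (b), embed its indices into $G$ one at a time, placing the entries $+1$ on edges and the entries $-1$ on non-edges. This produces $\Omega(n^\kappa)$ matrices $D\in\mathcal D$ for which $A-D$ is the adjacency matrix of a graph within distance $r$ of $G$.

These graphs are pairwise non-isomorphic. Indeed, $(A-D)P=P(A-D')$ implies $\|AP-PA\|_\square\le2r$. Lemma 8, applied to $(P+P^\top)/2$, then forces $P=I$, so $D=D'$.

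Choose each isomorphism type as a center independently with probability $C'n^{-\kappa}\log n$. If $C'$ is large enough, a typical type remains uncovered with probability at most $n^{-\kappa}$. Adding all uncovered and all atypical types as centers gives a cover of expected size $O(m_nn^{-\kappa}\log n)$. ∎
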